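\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[On asymptotically minimax estimation on maxisets]{On asymptotically minimax estimation \\ on maxisets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ermakov found the sharp asymptotics of the minimax risk, and a linear estimator attaining it, for a signal that lies in a ball of the Besov space $B^\alpha_{2\infty}$ and is observed in heteroscedastic Gaussian noise. We give a short proof of this theorem. The lower bound uses a Gaussian prior that does not depend on the noise. It needs only the strong law of large numbers and the symmetry and unimodality of the normal density on the line, and it holds for arbitrary positive noise variances. One of the two assumptions of the theorem turns out to be unnecessary.
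\end{abstract}

\maketitle

\section{\bf Introduction}

The classical example of a nonparametric minimax risk known with its exact asymptotic constant is Pinsker's theorem on ellipsoids \cite{pin} (see also \cite{jo,ts}). Ermakov \cite[Theorem 2.2]{erm} proved a theorem of the same precision for balls in the Besov space $B^\alpha_{2\infty}$, and gave a version for inverse problems in \cite{erm2}. These balls are of interest because they are the maxisets of linear estimators, that is, the largest sets on which such estimators have a prescribed rate \cite{ker93,rio}. The purpose of this note is to give a simpler proof of Ermakov's theorem.

The difficulty is the lower bound. Its proof in \cite{erm,erm2}, the only one we know, follows the usual scheme for Pinsker's theorem (see \cite{jo,ts}, or \cite{all} for a recent account). A Gaussian prior is placed on a window of coordinates that moves with the noise level. This prior is conditioned on the ball, and the Bayes risks of the two priors are compared by means of fourth moments. The comparison has an \emph{additive} error, which must vanish faster than the risk. This is checked with an exponential inequality for quadratic forms \cite{hs} and a union bound. Finally, the coordinates on each side of the window are shown to be negligible.

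We use instead a \emph{multiplicative} bound, Lemma \ref{l1}. If a Gaussian prior gives mass $q$ to the complement of the parameter set, then the minimax risk is at least $\psi(q)$ times the Bayes risk, where $\psi$ is a universal function and $\psi(q)\to1$ as $q\to0$. Thus $q$ only has to be small, and it need not decrease with the noise level. A fixed prior is then enough, and the strong law of large numbers provides one. The window, the conditioned prior, the fourth moments and the exponential inequality all disappear.

The idea behind Lemma \ref{l1} is old. Applying Anderson's lemma \cite{and} to a Gaussian posterior, with a bounded loss, is a standard step towards the local asymptotic minimax theorem (see \cite{haj} and \cite[Chapter 8]{vdv}). We apply its elementary one-dimensional case to each coordinate, on the scale of the posterior variance of that coordinate. For elliptical constraints, lower bounds of multiplicative form are given in \cite{pwx}. Our upper bound is Ermakov's summation by parts, written so that it covers both his asymptotic theorem and his theorem on linear estimators. His separate results on the Pinsker estimator are not considered here. No result of the papers just cited is used in the proofs.

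We work with the observations
$$
y_j=x_j+\epsilon\,\sigma_j\xi_j,\qquad j\ge1,
$$
where $\epsilon>0$ and $\sigma_j>0$ are known and the $\xi_j$ are independent standard normal variables. An estimator $\tilde x=\{\tilde x_j\}_{j=1}^\infty$ of $x=\{x_j\}_{j=1}^\infty$ is any measurable function of $y=\{y_j\}_{j=1}^\infty$. The loss is $\|\tilde x-x\|^2=\sum_j(\tilde x_j-x_j)^2$.

For $P_0>0$ and a sequence $a=\{a_k\}_{k=1}^\infty$ strictly decreasing to zero, put
$$
B(a,P_0)=\Bigl\{x:\ \sum_{j=k}^\infty x_j^2\le P_0a_k\ \text{ for all }k\ge1\Bigr\}.
$$
The choice $a_k=k^{-2\alpha}$, $\alpha>0$, gives the Besov ball, which we write as $B(\alpha,P_0)$.

Throughout, $\zeta_1,\zeta_2,\dots$ are independent standard normal variables, independent of the noise. We write $E[Z;A]=E[Z\mathbf 1_A]$ and $u_+=\max(u,0)$.

\section{\bf Main Results}

As in \cite{erm}, a linear estimator is one of the form $\{\lambda_jy_j\}_{j=1}^\infty$ with nonrandom real $\lambda_j$. To a positive summable sequence $v=\{v_j\}_{j=1}^\infty$ we attach the linear estimator $\hat x^v$ and the number $r_\epsilon(v)$ defined by
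\begin{equation}\label{def}
\hat x^v_j=\lambda_jy_j,\qquad
\lambda_j=\frac{v_j}{v_j+\epsilon^2\sigma_j^2},\qquad
r_\epsilon(v)=\sum_{j=1}^\infty\frac{v_j\,\epsilon^2\sigma_j^2}{v_j+\epsilon^2\sigma_j^2}.
\end{equation}

We first state the nonasymptotic result \cite[Theorem 2.1]{erm}, since its proof also yields the upper bound in the main theorem.

\smallskip
\noindent{\bf A.} The sequence $\sigma_j^2/(a_j-a_{j+1})$, $j\ge1$, is nondecreasing.

\begin{thm}\label{t1}
Assume A and let $v_j=P_0(a_j-a_{j+1})$. Then, for every $\epsilon>0$,
$$
\inf_{\tilde x\ \mathrm{linear}}\ \sup_{x\in B(a,P_0)}E_x\|\tilde x-x\|^2
=\sup_{x\in B(a,P_0)}E_x\|\hat x^v-x\|^2=r_\epsilon(v).
$$
\end{thm}

\begin{remark}\rm
The condition $a_k\to0$ is tacit in \cite{erm}, and it is needed. If $a_k\to a_\infty>0$, take $x_1^2=v_1+P_0a_\infty$ and $x_j^2=v_j$ for $j>1$. This point lies in $B(a,P_0)$, and by \eqref{risk} below the risk of $\hat x^v$ there exceeds $r_\epsilon(v)$.
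\end{remark}

The main theorem concerns the minimax risk over all estimators,
$$
M_\epsilon=\inf_{\tilde x}\sup_{x\in B(\alpha,P_0)}E_x\|\tilde x-x\|^2 .
$$

\noindent{\bf B.} For some $j_0\ge1$ the sequence $\sigma_j^2j^{2\alpha+1}$, $j\ge j_0$, is nondecreasing.

\begin{thm}\label{t2}
Assume B and let $v_j=2\alpha P_0j^{-2\alpha-1}$. Then $\hat x^v$ is asymptotically minimax among all estimators: as $\epsilon\to0$,
$$
M_\epsilon=r_\epsilon(v)(1+o(1))
\qquad\text{and}\qquad
\sup_{x\in B(\alpha,P_0)}E_x\|\hat x^v-x\|^2=r_\epsilon(v)(1+o(1)).
$$
The lower bound $\liminf_{\epsilon\to0}M_\epsilon/r_\epsilon(v)\ge1$ holds without assumption B.
\end{thm}

\begin{remark}\rm
Assumptions A and B are the assumptions A2 and B1 of \cite{erm} with strict monotonicity relaxed. The further assumption A1 of \cite{erm}, that $\inf_j\sigma_j>0$, is not needed for either theorem.
\end{remark}

The theorems also apply to the linear inverse problem $z_j=\rho_jx_j+\epsilon\sigma_j\xi_j$ with known $\rho_j\ne0$: take $y_j=z_j/\rho_j$ and replace $\sigma_j$ by $\sigma_j/|\rho_j|$. In particular, Theorem 2.2 of \cite{erm2} holds under its assumption B3 alone.

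\section{\bf Proof of Theorems}

\subsection{\bf Proof of Theorem \ref{t1}}
The point $\{\sqrt{v_j}\}_{j=1}^\infty$ lies in $B(a,P_0)$. At this point a linear estimator has risk $\sum_j\bigl(\lambda_j^2\epsilon^2\sigma_j^2+(1-\lambda_j)^2v_j\bigr)$. The weights \eqref{def} minimize each term, and the minimum of the sum is $r_\epsilon(v)$. This gives the lower bound.

We prove the upper bound in a form that serves both theorems. Let $v$ be any positive summable sequence such that $\sigma_j^2/v_j$ is nondecreasing for $j\ge j_0$, and let $x$ satisfy
\begin{equation}\label{tails}
D_k=\sum_{j=k}^\infty(x_j^2-v_j)\le0\qquad\text{for all }k\ge1.
\end{equation}
Put $g_j=(1-\lambda_j)^2=(1+\epsilon^{-2}v_j/\sigma_j^2)^{-2}$. Then
\begin{equation}\label{risk}
E_x\|\hat x^v-x\|^2=\sum_{j=1}^\infty\bigl(\lambda_j^2\epsilon^2\sigma_j^2+g_jx_j^2\bigr)
=r_\epsilon(v)+\sum_{j=1}^\infty g_j(x_j^2-v_j).
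\end{equation}
The numbers $g_j$ lie in $(0,1)$ and do not decrease for $j\ge j_0$. Changing the order of an absolutely convergent double sum, we get
$$
\sum_{j\ge j_0}g_j(x_j^2-v_j)=g_{j_0}D_{j_0}+\sum_{k>j_0}(g_k-g_{k-1})D_k\le0 .
$$
Hence
\begin{equation}\label{up}
E_x\|\hat x^v-x\|^2\le r_\epsilon(v)+\sum_{j<j_0}g_jx_j^2 .
\end{equation}
In Theorem \ref{t1} we have $\sum_{j\ge k}v_j=P_0a_k$, so \eqref{tails} holds on $B(a,P_0)$. By A we may take $j_0=1$, and then the last sum in \eqref{up} is empty. \qed

\subsection{\bf Proof of Theorem \ref{t2}}
Write $B=B(\alpha,P_0)$. Comparison with an integral gives
\begin{equation}\label{int}
P_0k^{-2\alpha}\le\sum_{j=k}^\infty v_j\le P_0k^{-2\alpha}+v_k .
\end{equation}

{\sl Upper bound.} By \eqref{int}, every $x\in B$ satisfies \eqref{tails}, so under assumption B we may use \eqref{up}. Since $x_j^2\le P_0$ and $g_j\le\epsilon^4\sigma_j^4/v_j^2$, the finite sum in \eqref{up} is $O(\epsilon^4)$ uniformly on $B$. This is $o(r_\epsilon(v))$, because the first term of $r_\epsilon(v)$ is already $\epsilon^2\sigma_1^2(1+o(1))$. Therefore
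\begin{equation}\label{upper}
M_\epsilon\le\sup_{x\in B}E_x\|\hat x^v-x\|^2\le r_\epsilon(v)(1+o(1)).
\end{equation}

{\sl Lower bound.} From now on the $\sigma_j>0$ are arbitrary. For $0\le q\le1$ put
$$
\psi(q)=\int_0^\infty\bigl(P(\zeta_1^2>t)-q\bigr)_+\,dt .
$$
By monotone convergence, $\psi(q)\to E\zeta_1^2=1$ as $q\to0$.

\begin{lemma}\label{l1}
Let $w$ be a positive summable sequence, let $\eta=\{\eta_j\}_{j=1}^\infty$ have independent coordinates $\eta_j\sim N(0,w_j)$, and let $q=P(\eta\notin B)$. Then, for every $\epsilon>0$,
$$
M_\epsilon\ge\psi(q)\,r_\epsilon(w).
$$
\end{lemma}

\begin{proof}
Take $\eta$ independent of the noise, let $y_j=\eta_j+\epsilon\sigma_j\xi_j$, and let $\tilde x=\tilde x(y)$ be any estimator. The Gaussian pairs $(\eta_j,y_j)$ are independent. So, given $y$, the variable $\eta_j$ is normal with the nonrandom variance
$$
s_j^2=\frac{w_j\,\epsilon^2\sigma_j^2}{w_j+\epsilon^2\sigma_j^2}.
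$$
A normal density is symmetric and unimodal, so among intervals of a given length the one centered at the mean has the largest probability. Applying this conditionally on $y$ to the interval with center $\tilde x_j$ and half-length $s_j\sqrt t$, we get
$$
P\bigl((\tilde x_j-\eta_j)^2>ts_j^2\bigr)\ge P(\zeta_1^2>t),\qquad t>0.
$$
Removing an event of probability $q$ leaves
$$
P\bigl((\tilde x_j-\eta_j)^2>ts_j^2,\ \eta\in B\bigr)\ge\bigl(P(\zeta_1^2>t)-q\bigr)_+ .
$$
Integration over $t$ gives $E[(\tilde x_j-\eta_j)^2;\,\eta\in B]\ge\psi(q)s_j^2$. Summing over $j$, we obtain
$$
\sup_{x\in B}E_x\|\tilde x-x\|^2\ge E\bigl[\|\tilde x-\eta\|^2;\,\eta\in B\bigr]
\ge\psi(q)\sum_{j=1}^\infty s_j^2=\psi(q)\,r_\epsilon(w).
$$
As $\tilde x$ was arbitrary, the lemma follows.
\end{proof}

To construct the prior, fix $0<\tau<1$ and delete the first $m$ terms of the random sequence $\{\sqrt{\tau v_j}\,\zeta_j\}_{j=1}^\infty$. That is, put
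$$
w_j=\tau v_{j+m},\qquad \eta^{(m)}_j=\sqrt{w_j}\,\zeta_{j+m},\qquad j\ge1 .
$$

\begin{lemma}\label{l2}
The probability $q_m=P(\eta^{(m)}\notin B)$ tends to zero as $m\to\infty$.
\end{lemma}

\begin{proof}
By the strong law of large numbers, $S_n=\sum_{j\le n}(\zeta_j^2-1)=o(n)$ almost surely. Since $v_j=O(j^{-2\alpha-1})$ and $v_j-v_{j+1}=O(j^{-2\alpha-2})$, summation by parts gives, almost surely,
$$
\sum_{j=k}^\infty v_j(\zeta_j^2-1)=-v_kS_{k-1}+\sum_{j=k}^\infty(v_j-v_{j+1})S_j=o(k^{-2\alpha}),\qquad k\to\infty .
$$
Together with \eqref{int}, this shows that $k^{2\alpha}\sum_{j\ge k}\tau v_j\zeta_j^2\to\tau P_0<P_0$. Hence, almost surely, once $m$ is large enough we have
$$
\sum_{j=k}^\infty\bigl(\eta^{(m)}_j\bigr)^2=\sum_{j=k+m}^\infty\tau v_j\zeta_j^2\le P_0(k+m)^{-2\alpha}\le P_0k^{-2\alpha}
\qquad\text{for all }k\ge1.
$$
So the indicator of $\{\eta^{(m)}\notin B\}$ tends to zero almost surely, and $q_m\to0$.
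\end{proof}

Now keep $\tau$ and $m$ fixed. The ratio of the $j$th term of $r_\epsilon(w)$ to the $j$th term of $r_\epsilon(v)$ is
$$
\frac{1+\epsilon^2\sigma_j^2/v_j}{1+\epsilon^2\sigma_j^2/w_j}.
$$
Since $w_j/v_j\to\tau>\tau^2$, all but finitely many $j$ satisfy $w_j\ge\tau^2v_j$, and for these $j$ the ratio is at least $\tau^2$ for every $\epsilon$. For each of the finitely many other $j$, the ratio tends to $1$ as $\epsilon\to0$. Thus $r_\epsilon(w)\ge\tau^2r_\epsilon(v)$ for all small $\epsilon$, and Lemma \ref{l1} gives
$$
\liminf_{\epsilon\to0}\frac{M_\epsilon}{r_\epsilon(v)}\ge\tau^2\,\psi(q_m).
$$
Let $m\to\infty$ and then $\tau\to1$. By Lemma \ref{l2}, the right-hand side tends to $1$. This proves the lower bound and, with \eqref{upper}, the theorem. \qed

\end{document}
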